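# Choosing among heterogeneous treatment effect estimators beyond squared error: the exact approximation factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference between the mean squared errors of two heterogeneous treatment effect (HTE) estimators is linear in the treatment effect, so a test dataset can reveal the better one. We ask how much of this survives when accuracy is measured in another $L_p$ norm. For every $1\le p<\infty$ and every number $M$ of candidates, we determine the smallest factor $\rho_{p,M}$ such that the error of the selected estimator can be guaranteed to be within that factor of the best. It is the same whether the error is measured against the HTE or against the individual treatment effect. For two candidates it is the $L_p$ norm of the reflection $U\mapsto U-2\mathbb EU$, and a reweighted relative error attains it. The factor is $3$ for $p=1$ and $1$ for $p=2$. For every other $p$ it lies strictly between these values and increases strictly with each additional candidate. We give a doubly robust selection rule that attains the optimal factor together with the optimal remainder $(\log M/n)^{1/\max(p,2)}$.

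## 1 Introduction

An analyst who has fitted several HTE estimators must choose one without observing any treatment effect. Gao (2024) showed that the choice can be made with statistical confidence by estimating the *relative error*, the difference between two mean squared errors. The square of the unknown effect cancels in this difference, leaving a weighted average treatment effect.

The cancellation depends on the exponent two, but the exponent should reflect the application. Mean absolute error limits the influence of a few extreme units, while a high power penalizes an estimator that is badly wrong on a small subgroup. For these criteria the difference of errors is nonlinear in the effect. If errors are measured against individual effects, it is not even identified.

In this paper, we determine how close to the best candidate one can still get. The answer is a constant $\rho_{p,M}$, the largest amount by which an $L_p$ norm can grow when the means of at most $M$ random variables are cyclically permuted. We prove that no rule does better, even in a randomized trial, and we construct rules that attain it. For $p\notin\{1,2\}$ this improves the factor $3$ known for $L_p$ selection among arbitrary estimators. At $p=4$ and $p=4/3$, for example,
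$$
1.553\ldots=\sqrt{1+\sqrt2}=\rho_{p,2}<\rho_{p,3}<\rho_{p,4}<\cdots\longrightarrow 6^{1/4}=1.565\ldots
$$
The dependence on $M$ is numerically small here, but it occurs in neither of the classical cases $p=1,2$. It shows that optimal pairwise comparisons can form cycles that no selection rule resolves without loss.

**Organization.** Section 2 formulates the problem and reviews related work. Section 3 describes the optimal factor and gives the lower bounds. Section 4 presents the matching procedures. Section 5 works out two examples, and Section 6 discusses open questions. The proofs are in the appendix.

## 2 Formulation and background

### 2.1 Potential outcome model

Each unit has covariates $X$, a treatment $W\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. The test dataset consists of $n$ i.i.d. copies of $(X,W,Y)$, where $Y=Y(W)$. We assume unconfoundedness, $(Y(0),Y(1))\perp W\mid X$, and that the propensity score $e(x)=\mathbb P(W=1\mid X=x)$ is bounded away from zero and one. Let $\mu_w(x)=\mathbb E[Y(w)\mid X=x]$. The HTE is $\tau=\mu_1-\mu_0$. We assume no smoothness, and we leave the dependence between $Y(0)$ and $Y(1)$ unrestricted.

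Given nuisance function estimators $\tilde\mu_0,\tilde\mu_1,\tilde e$ fitted on separate data, the usual doubly robust pseudo-outcome is
$$
\Gamma=\tilde\mu_1(X)-\tilde\mu_0(X)+\frac{W(Y-\tilde\mu_1(X))}{\tilde e(X)}-\frac{(1-W)(Y-\tilde\mu_0(X))}{1-\tilde e(X)}.
$$
It satisfies $\mathbb E[\Gamma\mid X]=\tau(X)+\beta(X)$, where
$$
\beta=(e-\tilde e)\left(\frac{\mu_1-\tilde\mu_1}{\tilde e}+\frac{\mu_0-\tilde\mu_0}{1-\tilde e}\right). \tag{1}
$$

### 2.2 $L_p$ error and approximation factor

We are given HTE estimators $\hat\tau_1,\dots,\hat\tau_M$, with $M\ge2$. They and the nuisance estimators are treated as fixed functions. Let $\Delta$ be a random variable with $\mathbb E[\Delta\mid X]=\tau(X)$. The two main choices are the *conditional target* $\Delta=\tau(X)$ and the *individual target* $\Delta=Y(1)-Y(0)$. For $1\le p<\infty$, define
$$
r_j=\|\hat\tau_j(X)-\Delta\|_p .
$$
For $p=2$ and either target, $r_1^2-r_2^2$ is Gao's relative error
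$$
\delta(\hat\tau_1,\hat\tau_2)=\mathbb E\big[(\hat\tau_1-\hat\tau_2)(\hat\tau_1+\hat\tau_2-2\tau)\big].
$$

A selection rule uses the candidates, the test data and possibly extra randomness to output an index $\hat\jmath$. A *bounded trial* is a distribution with $e\equiv1/2$ and potential outcomes in $[-1,1]$. We call a factor $\rho$ *attainable* if some sequence of rules satisfies, for every $c>0$,
$$
\mathbb P\Big(r_{\hat\jmath}>\rho\min_kr_k+c\Big)\to0\qquad(n\to\infty),
$$
uniformly over bounded trials and lists of $M$ candidates with values in $[-1,1]$.

### 2.3 Literature on estimator selection

The relative error of Gao (2024) was developed further by Guo, Li, Tian and Wu (2025), and Guo and Gao (2025) treat multiple candidates. These works use squared error. Koch and Imai (2025) study when risks involving several potential outcomes are identified. Our results for the individual target concern what can be guaranteed when they are not.

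A second line of work selects among arbitrary estimators under other losses. In $L_1$, minimum distance methods give the factor $3$ for densities (Yatracos, 1985; Devroye and Lugosi, 2001), and Hengartner and Wegkamp (2001) apply them to regression. Bousquet, Kane and Moran (2019) proved that $3$ is optimal for densities, so its appearance here at $p=1$ is expected.

The closest result to ours is that of Goldenshluger (2009). In the white noise model he obtains the factor $3$ for every $L_p$ norm, and the factor $1$ for $p=2$. Baraud (2021) constructs related $L_p$ tests for densities, and Lacour, Massart and Rivoirard (2025) study penalized model selection under $\ell_p$ loss. We know of no earlier factor below $3$ for selection among arbitrary candidates when $p\neq2$, and of no earlier determination of the optimal factor when $p\notin\{1,2\}$.

Our arguments borrow several ideas. The norm of $I-\mathbb E$ on $L_p$ was found by Franchetti (1990). Pinelis (2013) and Shargorodsky and Sharia (2020) study it and related extremal problems. The passage from cycles to a potential in Theorem 3.1(d) follows the idea of cyclic monotonicity (Rockafellar, 1966).

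Algorithm 1 combines defensive forecasting (Vovk, Takemura and Shafer, 2005) with the product update of Cesa-Bianchi, Mansour and Stoltz (2007). Replacing the truth by a proxy that passes finitely many tests also underlies Gopalan et al. (2023), and the recent total variation algorithms of Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026). Our tests come from a concave envelope, which is what yields the exact constant.

## 3 The optimal factor and limits of selection

### 3.1 The optimal factor via cycles

A *cycle* of length $m$ is a real sequence $a=(a_j)_{j\in\mathbb Z_m}$. Define
$$
\rho_{p,M}^p=\sup\frac{\sum_{j}\mathbb E|a_j+V_j|^p}{\sum_{j}\mathbb E|a_{j+1}+V_j|^p}. \tag{2}
$$
The supremum is over cycles of length $m\le M$ and mean-zero variables $V_j\in L_p$ for which the denominator is positive. The numbers $a_j$ represent the part of the candidates' errors that the data reveal. The variables $V_j$ represent variation in the effect that the data do not reveal.

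**Theorem 3.1.** *For every $M\ge2$ the following hold.*

(a) *$\rho_{1,M}=3$ and $\rho_{2,M}=1$. For $p\notin\{1,2\}$,*
$$
1<\rho_{p,M}=\rho_{p/(p-1),M}\le3^{|1-2/p|}.
$$

(b) *$\rho_{p,2}=\sup_{U\ne0}\|U-2\mathbb EU\|_p/\|U\|_p$.*

(c) *If $p\notin\{1,2\}$, then $\rho_{p,M+1}>\rho_{p,M}$.*

(d) *If $p>2$, then*
$$
\lim_{M\to\infty}\rho_{p,M}^p=\sup\frac{\mathbb E|a+V|^p}{|a|^p+\mathbb E|b+V|^p-|b|^p},
$$
*where $a,b\in\mathbb R$, $V\in L_p$ has mean zero, and $(a,V)\ne(0,0)$.*

### 3.2 Limits of selection

**Theorem 3.2.** *Let $p\ne2$ and $\rho<\rho_{p,M}$. There are $c>0$ and $M$ candidates with values in $[-1,1]$ such that the following hold.*

(a) *For the individual target, there are at most $M$ bounded trials, all with the same law of $(X,W,Y)$, such that every rule has $\mathbb P(r_{\hat\jmath}>\rho\min_kr_k+c)\ge1/M$ in one of them. This includes rules that know the law of $(X,W,Y)$.*

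(b) *For the conditional target, every $n$ and every rule, the supremum of $\mathbb P(r_{\hat\jmath}>\rho\min_kr_k+c)$ over bounded trials is at least $1/M$.*

The two obstructions are different. In (a), the HTE is zero and the coupling of the potential outcomes is hidden. In (b), all errors are identified, but the HTE varies on a scale finer than the sample resolves.

A standard argument also gives a lower bound on the remainder.

**Proposition 3.3.** *Let $2\le M\le2^n$ and consider the conditional target. There are $M$ candidates with values in $[-1,1]$ such that, for every rule, some bounded trial has $\min_kr_k=0$ and*
$$
\mathbb P\left(r_{\hat\jmath}\ge\frac1{16}\Big(\frac{\lfloor\log_2M\rfloor}{n}\Big)^{1/\max(p,2)}\right)\ge\frac18 .
$$

## 4 Optimal comparison and selection

### 4.1 Two estimators via a reweighted relative error

Write $x^{\langle p-1\rangle}=\operatorname{sign}(x)|x|^{p-1}$, with value zero at $x=0$. Define
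$$
\delta_p(\hat\tau_1,\hat\tau_2)=\mathbb E\big[(\hat\tau_1-\hat\tau_2)^{\langle p-1\rangle}(\hat\tau_1+\hat\tau_2-2\tau)\big].
$$
The weight is that of the $L_p$ tests of Goldenshluger (2009) and Baraud (2021). The new point is the following sharp inequality.

**Theorem 4.1.** *Let $K=\rho_{p,2}^p$. There is $\lambda>0$, depending only on $p$, such that for all candidates and targets in $L_p$,*
$$
r_1^p-Kr_2^p\;\le\;\lambda\,\delta_p(\hat\tau_1,\hat\tau_2)\;\le\;Kr_1^p-r_2^p .
$$
*In particular, $\delta_p\le0$ implies $r_1\le\rho_{p,2}\,r_2$, and $\delta_p\ge0$ implies $r_2\le\rho_{p,2}\,r_1$.*

Inference for $\delta_p$ needs no new method, because $\delta_p(\hat\tau_1,\hat\tau_2)=\delta(\hat\tau_+,\hat\tau_-)$ for
$$
\hat\tau_\pm=\tfrac12(\hat\tau_1+\hat\tau_2)\pm\tfrac12(\hat\tau_1-\hat\tau_2)^{\langle p-1\rangle}.
$$
One keeps the midpoint of the two estimators, raises their gap to the power $p-1$, and computes Gao's confidence interval. An interval to the left of zero certifies $r_1\le\rho_{p,2}r_2$ for both targets, at the confidence level of the interval.

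### 4.2 Many estimators via concave envelopes

Suppose the signs of $\delta_p$ always produced an undefeated estimator among three. A rule that knows the observed law would then achieve $\rho_{p,2}$. For $p\notin\{1,2\}$ this contradicts Theorems 3.1(c) and 3.2(a), so we need a different comparison.

For $K>1$, define
$$
F(a,b)=\sup_{V\in L_p,\ \mathbb EV=0}\mathbb E\big[|a+V|^p-K|b+V|^p\big]. \tag{3}
$$
The function
$$
f_{ijk}(h)=F\big(\hat\tau_j(X_i)-h,\ \hat\tau_k(X_i)-h\big)
$$
is concave. It is the worst-case excess of the loss of $\hat\tau_j$ over $K$ times the loss of $\hat\tau_k$ at unit $i$, if the HTE there equals $h$. When $K\ge\rho_{p,M}^p$, these excesses have a nonpositive sum around every cycle of candidates, whatever the value of $h$. The algorithm therefore only needs proxy values $h_i$ that do not understate the average excesses. They need not estimate $\tau$ consistently.

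**Algorithm 1** ($L_p$ selection).

1. **Input:** candidates and pseudo-outcomes bounded by $B$, a level $\alpha\in(0,1)$, and $K\in[\rho_{p,M}^p,3^p]$. Divide the candidates and pseudo-outcomes by $B$.

2. Set
$$
\epsilon=\sqrt{\log(4M^2/\alpha)/n},\qquad\zeta=\epsilon^{2/\max(p,2)},\qquad\nu=\min(p-1,p/2).
$$
If $\epsilon>1$, output any index.

3. For each ordered pair $j\ne k$, set $w_{jk}=1$ and
$$
D_{jk}=\max\Big\{\zeta,\Big(\frac1n\sum_i|\hat\tau_j(X_i)-\hat\tau_k(X_i)|^p\Big)^{1/p}\Big\},\qquad\gamma_{jk}=c_p\,\epsilon D_{jk}^{-\nu}.
$$
The constant $c_p>0$ depends only on $p$ and is specified in the proof.

4. For $i=1,\dots,n$:
   - Choose $h_i\in[-1,1]$ maximizing $\sum_{j\ne k}w_{jk}\gamma_{jk}f_{ijk}(h)$.
   - Choose supergradients $s_{ijk}$ of $f_{ijk}$ at $h_i$ that satisfy the optimality condition $\sum_{j\ne k}w_{jk}\gamma_{jk}s_{ijk}(y-h_i)\le0$ for all $y\in[-1,1]$.
   - Update $w_{jk}\leftarrow w_{jk}\{1+\gamma_{jk}s_{ijk}(\Gamma_i-h_i)\}$.

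5. Compute $T_{jk}=\frac1n\sum_if_{ijk}(h_i)$.

6. **Output:** an index $\hat\jmath$ with $T_{\hat\jmath k}\le0$ for all $k\ne\hat\jmath$.

Ties are broken by a fixed measurable rule.

**Theorem 4.2.** *Let $p\ne2$, and assume the following conditions.*

(a) *The candidates and the nuisance estimators are independent of the test data.*

(b) *The variables $|\hat\tau_j(X)|$, $|\Gamma|$ and $|\Delta|$ are at most $B$.*

*Then Algorithm 1 is well defined, and with probability at least $1-\alpha$,*
$$
r_{\hat\jmath}\le K^{1/p}\min_kr_k+C_pB\Big(\frac{\log(M/\alpha)}n\Big)^{1/\max(p,2)}+4\|\beta(X)\|_p, \tag{4}
$$
*where $C_p$ depends only on $p$.*

**Corollary 4.3.** *For every $1\le p<\infty$ and $M\ge2$, and for both the conditional and the individual target, the smallest attainable factor is $\rho_{p,M}$.*

### 4.3 Properties of the selection rule

(i) **Optimality.** Take $K=\rho_{p,M}^p$ and $\alpha=1/(8M)$. For the conditional target, neither the leading constant in (4) nor the order of the remainder can be improved, by Theorem 3.2 and Proposition 3.3.

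(ii) **Global double robustness.** By (1), the last term in (4) vanishes if either the propensity score or both outcome regressions are correct. In a randomized trial, $\tilde\mu_0$ and $\tilde\mu_1$ may be arbitrary bounded functions.

(iii) **One rule for both targets.** The algorithm does not depend on the choice of $\Delta$.

## 5 Hypothetical examples

### 5.1 Mean absolute error

Fix $0<t<1/2$. Let $Y(0)$ be uniform on $[0,1)$ and let $Y(1)=Y(0)+t \bmod 1$. The individual effect is $t$ with probability $1-t$, and $t-1$ otherwise. The constant estimators $t$ and $-t$ have mean absolute errors $t$ and $3t-4t^2$.

Rotating by $-t$ instead exchanges these errors, while both arms remain uniform. No experiment can therefore exclude an error ratio of $3-4t$.

### 5.2 Fourth-power error

For $K=3+2\sqrt2$,
$$
(v+1)^4-K(v-1)^4=8(K+1)v-(K-1)(v^2-\sqrt8\,v-1)^2 .
$$
Hence $\mathbb E(V+1)^4\le K\,\mathbb E(V-1)^4$ for every mean-zero $V$. Equality holds for the mean-zero law on the two roots of the quadratic. Theorem 3.1(b), with $U=V-1$, gives $\rho_{4,2}^4=3+2\sqrt2$.

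For the limit, every mean-zero $V$ satisfies
$$
6\{a^4+\mathbb E(b+V)^4-b^4\}-\mathbb E(a+V)^4
=5\,\mathbb E\big\{V^2+\tfrac25(6b-a)V-a^2\big\}^2+\tfrac45(2a+3b)^2\,\mathbb EV^2 .
$$
The right side vanishes for $a=1$, $b=-2/3$ and $V$ supported on $1\pm\sqrt2$. Theorem 3.1(d) gives $\rho_{4,M}^4\to6$. By Theorem 3.1(a), the factors at $p=4/3$ are the same as those at $p=4$.

## 6 Discussions

Among the $L_p$ criteria, only squared error allows selection with factor one. For the others we have determined the exact price, and shown that it can be attained with a doubly robust rule. Three questions remain open.

- The failure probability in Theorem 3.2 is $1/M$. For a fixed level $\alpha\ge1/M$, the theorem rules out only factors below $\rho_{p,m}$ with $2\le m<1/\alpha$. We have not determined the exact factor in that regime.
- The lower bound for the individual target uses particular outcome distributions. A smaller factor may be possible for binary outcomes, or for specified marginal laws.
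- Gao (2024) also considers effects on the natural parameter scale. There the analogue of (3) involves both $\mu_0$ and $\mu_1$, and the optimal factors remain to be found.

## A Notations

The letter $C$ denotes a constant that depends only on $p$ and may change between lines. The variables $V$ and $V_j$ have mean zero and lie in $L_p$. Put
$$
K_*=\sup_V\frac{\mathbb E|V+1|^p}{\mathbb E|V-1|^p}.
$$
For a given $K$, write
$$
G(a,b)=|a|^p-K|b|^p,\qquad g(t)=G(t+1,t-1),\qquad\bar g(t)=F(t+1,t-1).
$$
For a cycle $a$, write $\Sigma(a)=\sum_jF(a_j,a_{j+1})$.

We use two standard facts about a continuous function $\psi:\mathbb R\to\mathbb R$ that is bounded above.

- Its least concave majorant at $t$ equals $\sup_V\mathbb E\psi(t+V)$, and variables $V$ with at most two values suffice.
- This majorant is affine near any point where it exceeds $\psi$.

## B Proofs

**Proof of Theorem 3.1(a).** On $L_p(\mathbb Z_m\times[0,1])$, consider the operator
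$$
R_m:(U_j)_j\mapsto(U_j-\mathbb EU_j+\mathbb EU_{j-1})_j .
$$
Substituting $U_j=a_{j+1}+V_j$ in (2) gives $\rho_{p,M}=\max_{m\le M}\|R_m\|_{p\to p}$.

Over the complex scalars, $R_m$ is an isometry of $L_2$ and has norm at most $3$ on $L_1$ and $L_\infty$. This gives $\rho_{2,M}=1$, and the Riesz–Thorin theorem gives the upper bound. The adjoint of $R_m$ has $j+1$ in place of $j-1$. Reversing the indices turns it into $R_m$, which proves the equality for conjugate exponents.

Taking the cycle $(1,-1)$ with $V_1=V$ and $V_2=-V$ shows that $\rho_{p,2}^p\ge K_*$. For $p=1$, take $V=\Delta/t$ in Section 5.1 and let $t\to0$ to get $K_*=3$.

For general $p\ne2$, let $V$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. The derivative of $u\mapsto\mathbb E|V+u|^p$ at zero is $p(2^{p-1}-2)/3\ne0$. So $\mathbb E|V+u|^p>\mathbb E|V-u|^p$ for some $u\ne0$. Using $V/u$ shows that $K_*>1$. ∎

**Lemma B.1.** *Let $p\ne2$ and $K>1$.*

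(i) *$F$ is finite and continuous, $F\ge G$, $F(ua,ub)=|u|^pF(a,b)$ for $u\in\mathbb R$, and $F(a,a)=(1-K)|a|^p$. The function $u\mapsto F(a+u,b+u)$ is the least concave majorant of $u\mapsto G(a+u,b+u)$, and it tends to $-\infty$ as $|u|\to\infty$.*

(ii) *$K\ge\rho_{p,M}^p$ if and only if $\Sigma(a)\le0$ for all cycles of length at most $M$.*

(iii) *There is $A\ge1$, depending only on $p$, with the following property. Let $K\in[K_*,3^p]$ and $S=|a|^p+|b|^p$, and let $s$ be a supergradient of $u\mapsto F(a+u,b+u)$ at zero. Then, with the convention $0^0=1$,*
$$
S/A\le A|a-b|^p-F(a,b),\qquad |s|\le AS^{1-1/p}.
$$

**Proof.** For $0<\xi<K-1$ there is $C_\xi$, depending only on $\xi$ and $p$, such that $|a|^p\le(1+\xi)|b|^p+C_\xi|a-b|^p$. Apply this to $(a+V,b+V)$ and use $\mathbb E|b+V|^p\ge|b|^p$. We obtain
$$
G(a,b)\le F(a,b)\le C_\xi|a-b|^p-(K-1-\xi)|b|^p. \tag{5}
$$
This gives finiteness and the limit at infinity. The majorant statement follows from Appendix A, and homogeneity follows from (3).

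Off the diagonal, $F(a,b)=|(a-b)/2|^p\,\bar g\big((a+b)/(a-b)\big)$, which is continuous because $\bar g$ is finite and concave. On the diagonal, (5) with $\xi\to0$ gives both the value and the continuity. This proves (i). Part (ii) restates (2), since each $V_j$ can be optimized separately.

For (iii), take $\xi=(K_*-1)/2$ in (5). Then $\xi|b|^p\le C_\xi|a-b|^p-F(a,b)$. Together with $|a|^p\le2^{p-1}(|b|^p+|a-b|^p)$, this gives the first bound.

Also $|F(a,b)|\le CS$ by (5). A supergradient lies between the forward and backward difference quotients of any step $u>0$, so $|s|\le C(S+u^p)/u$. Let $u\to S^{1/p}$. ∎

**Proof of Theorem 3.1(b) and Theorem 4.1.** A variable $U$ with nonzero mean can be rescaled to $V-1$, and then $U-2\mathbb EU=V+1$. A variable with mean zero gives ratio one. So the supremum in (b) equals $K_*^{1/p}$. For $p=2$ both results hold with $K=\lambda=1$.

Let $p\ne2$ and $K=K_*$. Then $\bar g(0)\le0$. If $\lambda_0$ is a supergradient of $\bar g$ at zero, it follows that $g(t)\le\lambda_0t$ for all $t$. Taking $t=1$ shows that $\lambda:=2^{-p}\lambda_0\ge1$. For $a\neq b$, substitute $t=(a+b)/(a-b)$ and multiply by $|(a-b)/2|^p$ to get
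$$
|a|^p-K_*|b|^p\le\lambda\,(a-b)^{\langle p-1\rangle}(a+b). \tag{6}
$$
This also holds for $a=b$.

Replacing $(a,b)$ by $(a+V,b+V)$ and taking expectations shows that the right side of (6) bounds $F(a,b)$. That side is antisymmetric, so $\Sigma\le0$ on cycles of length at most two. Lemma B.1(ii) gives $\rho_{p,2}^p\le K_*$. The reverse inequality was shown in the proof of (a).

For Theorem 4.1, apply (6) with $a=\hat\tau_1(X)-\Delta$ and $b=\hat\tau_2(X)-\Delta$, and use $\mathbb E[\Delta\mid X]=\tau(X)$. This gives the first inequality. Exchanging the candidates gives the second. ∎

**Proof of Theorem 3.1(c).** By (a), we may assume $p>2$. Let $K=\rho_{p,M}^p>1$. By Lemma B.1(ii), it suffices to find a cycle of length at most $M+1$ with $\Sigma>0$. We insert one point into an extremal cycle.

**An extremal cycle exists.** Suppose that no nonzero cycle of length at most $M$ has $\Sigma=0$. By continuity and homogeneity, there is $\kappa>0$ such that $\Sigma(a)\le-\kappa\sum_j|a_j|^p$ for all cycles of length at most $M$.

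Take a maximizing sequence in (2), scaled to have denominators equal to one. The numerator minus $K$ tends to zero and is at most $\Sigma(a)$, so $a\to0$. By Minkowski's inequality the numerator then tends to one, which contradicts $K>1$.

Let $a$ be a shortest nonzero cycle with $\Sigma(a)=0$. It is nonconstant, since $F(x,x)<0$ for $x\ne0$.

**Some edge can be taken to satisfy $F=G$.** The function $H(u)=\Sigma((a_j+u)_j)$ is continuous and nonpositive, vanishes at zero, and tends to $-\infty$. Translate $a$ by the largest zero of $H$. The new cycle is still nonconstant and extremal, and now $H(u)<0$ for all $u>0$.

Since $H$ is maximal at zero and negative to its right, it is not affine near zero. By Lemma B.1(i) and Appendix A, some edge therefore satisfies
$$
F(a_j,a_{j+1})=G(a_j,a_{j+1}).
$$
Also, no two consecutive entries are both zero, since deleting one would give a shorter extremal cycle.

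**Case $a_j\ne0$.** Let $V=\pm v$ with equal probabilities. As $v\downarrow0$, since $p>2$,
$$
\mathbb E|a_j+V|^p-Kv^p=|a_j|^p+\tfrac{p(p-1)}2|a_j|^{p-2}v^2+o(v^2).
$$
Thus $F(a_j,0)>|a_j|^p$, and
$$
F(a_j,0)+F(0,a_{j+1})>|a_j|^p-K|a_{j+1}|^p=F(a_j,a_{j+1}).
$$
Inserting $0$ after $a_j$ makes $\Sigma$ positive.

**Case $a_j=0$.** Here $a_{j-1}$ and $a_{j+1}$ are nonzero. We claim that some pair $(x,y)$ satisfies
$$
F(x,y)>K(|x|^p-|y|^p). \tag{7}
$$
Suppose not. Both sides of (7) sum to zero around the cycle, so equality holds on every edge. The edge $(a_{j-1},0)$ gives $F(1,0)=K$.

The concave function $u\mapsto F(1+u,u)$ then lies below $K(|1+u|^p-|u|^p)$ and touches it at $u=0$. Hence it lies below the tangent line $K(1+pu)$. At $u=-1$ this gives $-K\le F(0,-1)\le K(1-p)$, contradicting $p>2$. This proves the claim.

By continuity we may take $y\ne0$ in (7), and by homogeneity we may take $y=a_{j+1}$. Then
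$$
F(0,x)+F(x,y)>-K|x|^p+K(|x|^p-|y|^p)=G(0,y)=F(0,y).
$$
Inserting $x$ after $a_j$ makes $\Sigma$ positive. ∎

**Proof of Theorem 3.1(d).** Let $K$ be the limit, which is finite by (a), and let $\Lambda$ be the supremum. Its denominators are positive by strict convexity. If $\Lambda<\infty$, summing
$$
\mathbb E|a_j+V_j|^p\le\Lambda\big(|a_j|^p+\mathbb E|a_{j+1}+V_j|^p-|a_{j+1}|^p\big)
$$
around a cycle shows that $K\le\Lambda$. It remains to prove $\Lambda\le K$, that is,
$$
F(a,b)\le K(|a|^p-|b|^p)\quad\text{for all }a,b. \tag{8}
$$
This is clear for $a=b$.

Suppose $|b|<|a|$, and put $z=b/a$. Lemma B.1(ii), applied to the cycle $(a,az,\dots,az^m)$, gives
$$
F(a,b)\sum_{l=0}^{m-1}|z|^{lp}\le-F(az^m,a)\le K|a|^p .
$$
Letting $m\to\infty$ proves (8).

In the remaining case, rescale $(a,b)$ to $(t+1,t-1)$ with $t\le0$. The function $\psi(t)=K(|t+1|^p-|t-1|^p)$ majorizes $g$, and $\psi''\le0$ on $(-\infty,0]$. By (b) and (c),
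$$
\bar g(0)\le K_*-K<0=\psi(0).
$$
Consider the function equal to $\min(\bar g,\psi)$ on $(-\infty,0]$ and to $\bar g$ on $[0,\infty)$. It is concave on each half-line and agrees with $\bar g$ near zero, so it is concave. It also majorizes $g$. Minimality of $\bar g$ gives $\bar g\le\psi$ on $(-\infty,0]$, which is (8). ∎

**Proof of Theorem 3.2.** We may increase $\rho$ so that $1<\rho<\rho_{p,M}$. Apply Lemma B.1 with $K=\rho^p$, and the two-point representation in Appendix A. There are a cycle of length $m\le M$ and variables $V_j$, each with at most two values, such that
$$
N:=\Big(\frac1m\sum_j\mathbb E|a_j+V_j|^p\Big)^{1/p}>\rho N_0,\qquad N_0:=\Big(\frac1m\sum_j\mathbb E|a_{j+1}+V_j|^p\Big)^{1/p}.
$$
Let $\ell_j$ be the distance between the values of $V_j$. Rescale so that $|a_j|\le1$ and $\sum_j\ell_j\le1$, and put $c=(N-\rho N_0)/2$.

Let $X=(J,X')$ be uniform on $\mathbb Z_m\times[0,1]$, and let $W$ be an independent fair coin. Define $\hat\tau_k(X)=a_{k+J}$ for $k\in\mathbb Z_m$. If $m<M$, pad the list with duplicates and identify each duplicate with its original.

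**Individual target.** If $V_l\ne0$, write the values of $-V_l$ as $t_l$ and $t_l-\ell_l$, with $0<t_l<\ell_l$. Since the mean is zero, the second value has probability $t_l/\ell_l$. Take independent $U_l$ uniform on $[0,\ell_l)$, independent of $(X,W)$, and put $U_l'=U_l+t_l\bmod\ell_l$. If $V_l=0$, put $U_l=U_l'=0$. In both cases $U_l'$ has the law of $U_l$, and $U_l'-U_l$ has the law of $-V_l$.

For $j\in\mathbb Z_m$, define trial $j$ by
$$
Y(0)=\sum_lU_l,\qquad Y(1)=Y(0)+U'_{j+J}-U_{j+J}.
$$
Given $X$, each potential outcome has the law of $\sum_lU_l$. The observed law is therefore the same in all $m$ trials. In trial $j$ we have $r_j=N$ and $r_{j+1}=N_0$. Any rule selects some index $j$ with probability at least $1/m$, and in trial $j$ that selection gives $r_{\hat\jmath}>\rho\min_kr_k+c$.

**Conditional target.** Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean $\tau(X)$. Fix an index $j$ that the rule selects with probability at least $1/m$ when $\tau\equiv0$.

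Split $[0,1]$ into $Q$ equal intervals $I$. Draw a random $\tau$ by assigning to each cell $\{x\}\times I$ an independent copy of $-V_{j+x}$. With probability at least $1-n^2/Q$, the test units occupy distinct cells. Given any such covariates and the treatments, the treated outcomes are independent fair signs after averaging over $\tau$, exactly as when $\tau\equiv0$. So the rule selects $j$ with probability at least $1/m-n^2/Q$.

By the law of large numbers, $r_j\to N$ and $r_{j+1}\to N_0$ in probability as $Q\to\infty$. The failure probability averaged over $\tau$ thus has lower limit at least $1/m$. The supremum over trials is at least this average. ∎

**Proof of Proposition 3.3.** Let $q=\lfloor\log_2M\rfloor$. Put $(\pi,t)=(1,\frac14\sqrt{q/n})$ if $p\le2$, and $(\pi,t)=(q/n,\frac14)$ if $p>2$. Let $X$ be uniform on $[0,1]$, and take disjoint intervals $I_1,\dots,I_q$ of length $\pi/q$.

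The candidates are $\tau_\omega=t\sum_l\omega_l\mathbf 1_{I_l}$ for $\omega\in\{-1,1\}^q$, padded with duplicates. In trial $\omega$, let $Y(0)=0$ and let $Y(1)\in\{-1,1\}$ have conditional mean $\tau_\omega$.

If two vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is
$$
\frac{n\pi}{2q}\,t\log\frac{1+t}{1-t}\le\frac1{12}.
$$
Their total variation distance is therefore at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for some $\omega$ the Hamming distance $H$ between the selected and true vectors has $\mathbb EH\ge q/4$. Since $H\le q$, we get $\mathbb P(H\ge q/8)\ge1/8$. The claim follows from $r_{\hat\jmath}=2t(\pi H/q)^{1/p}$. ∎

**Proof of Theorem 4.2.** Assume $B=1$. If $\epsilon>1$, the bound is trivial because $r_j\le2$. So let $\epsilon\le1$. Note that
$$
\epsilon=\zeta^{p-\nu},\qquad p-\nu\ge1,\qquad 0\le 2\nu\le p.
$$
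With $A$ from Lemma B.1, set $A'=2^{p+1}A$ and $c_p=1/(5AA'^2)$.

For a fixed pair $(j,k)$, we drop the pair from the subscripts and put
$$
S_i=|\hat\tau_j(X_i)-h_i|^p+|\hat\tau_k(X_i)-h_i|^p\le2^{p+1}.
$$
Lemma B.1(iii) gives $|s_i|\le A'$ and $|s_i|\le A'S_i^{\nu/p}$. Also $\gamma\le c_p\zeta^{p-2\nu}\le c_p$.

**The algorithm is well defined.** These bounds give $|\gamma s_i(\Gamma_i-h_i)|\le1/2$, so the weights stay positive. The objective in step 4 is then finite and concave on $\mathbb R$. The required $h_i$ and $s_{ijk}$ exist by the first-order condition on $[-1,1]$ and the sum rule for supergradients.

If step 6 had no solution, every $j$ would have some $k\neq j$ with $T_{jk}>0$. There would then be a cycle of at most $M$ indices whose scores have a positive sum. This contradicts Lemma B.1(ii), applied at each unit $i$.

**The proxies do not understate the excess.** The optimality condition makes $\sum w_{jk}$ nonincreasing, so each final weight is at most $M^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
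$$
\gamma\sum_is_i(\Gamma_i-h_i)\le\log M^2+4\gamma^2\sum_is_i^2. \tag{9}
$$

Now condition on all covariates, which fixes $\gamma$. The $\Gamma_i\in[-1,1]$ are independent with means $\tau_i'=\tau(X_i)+\beta(X_i)$, and $s_i$ depends only on $\Gamma_1,\dots,\Gamma_{i-1}$. By Hoeffding's lemma,
$$
\mathbb E\exp\Big(\gamma\sum_is_i(\tau_i'-\Gamma_i)-\frac{\gamma^2}2\sum_is_i^2\Big)\le1 .
$$
By Markov's inequality and a union bound, with probability at least $1-\alpha/4$ the exponent is at most $n\epsilon^2$ for every pair. Combining this with (9) gives
$$
\frac1n\sum_is_i(\tau_i'-h_i)\le\frac{2\epsilon^2}\gamma+\frac{5\gamma}n\sum_is_i^2. \tag{10}
$$

Put $\theta=\epsilon D^{\nu-p}=(\zeta/D)^{p-\nu}$, so that $\theta\le\zeta/D\le1$. The first term on the right of (10) equals $2\theta D^p/c_p$. For the second, the inequality $x^{2\nu/p}\le1+x$ gives $s_i^2\le A'^2D^{2\nu-p}(D^p+S_i)$. By the choice of $c_p$ and Lemma B.1(iii),
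$$
\frac{5\gamma}n\sum_is_i^2\le\frac\theta A\Big(D^p+\frac1n\sum_iS_i\Big)\le\theta\big\{(1+A)D^p-T\big\}.
$$
Concavity gives $f_i(\tau_i')\le f_i(h_i)+s_i(\tau_i'-h_i)$. Averaging over $i$ yields, for every pair,
$$
\frac1n\sum_if_{ijk}(\tau_i')\le(1-\theta_{jk})T_{jk}+C\zeta D_{jk}^{p-1}. \tag{11}
$$

**An oracle inequality at the observed covariates.** Let $\Delta'=\Delta+\beta(X)$. Then $|\Delta'|\le3$ and $\mathbb E[\Delta'\mid X]=\tau(X)+\beta(X)$. Define
$$
\phi_j(x)=\mathbb E\big[|\hat\tau_j(X)-\Delta'|^p\mid X=x\big],\qquad\bar r_j=\Big(\frac1n\sum_i\phi_j(X_i)\Big)^{1/p}.
$$
By (3), $\phi_j(X_i)-K\phi_k(X_i)\le f_{ijk}(\tau_i')$. Since $T_{\hat\jmath k}\le0$ and $\theta_{\hat\jmath k}\le1$, inequality (11) gives
$$
\bar r_{\hat\jmath}^{\,p}-K\bar r_k^{\,p}\le C\zeta D_{\hat\jmath k}^{p-1}\qquad(k\ne\hat\jmath).
$$
By Minkowski's inequality, $D_{jk}\le\max(\zeta,\bar r_j+\bar r_k)$. If $\bar r_{\hat\jmath}>\max(\zeta,K^{1/p}\bar r_k)$, then $D_{\hat\jmath k}\le2\bar r_{\hat\jmath}$, and the left side above is at least $\bar r_{\hat\jmath}^{\,p-1}(\bar r_{\hat\jmath}-K^{1/p}\bar r_k)$. Dividing by $\bar r_{\hat\jmath}^{\,p-1}$ gives
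$$
\bar r_{\hat\jmath}\le K^{1/p}\bar r_k+C\zeta. \tag{12}
$$
In all other cases, including $k=\hat\jmath$, (12) is immediate.

**Passage to the population.** Put $r_j'=\|\hat\tau_j(X)-\Delta'\|_p$. Since $0\le\phi_j\le4^p$, Bernstein's inequality and a union bound show that, with probability at least $1-\alpha/4$,
$$
|\bar r_j^{\,p}-(r_j')^p|\le C\{\epsilon\,(r_j')^{p/2}+\epsilon^2\}\quad\text{for all }j.
$$
It follows that $|\bar r_j^{\,p/2}-(r_j')^{p/2}|\le C\epsilon$. Indeed, this is immediate if $\bar r_j^{\,p/2}+(r_j')^{p/2}\le\epsilon$, and otherwise we divide by that sum.

The map $x\mapsto x^{2/p}$ is Lipschitz on bounded sets when $p\le2$, and is $2/p$-Hölder when $p>2$. Hence $|\bar r_j-r_j'|\le C\zeta$. Finally, $|r_j'-r_j|\le\|\beta(X)\|_p$, $K^{1/p}\le3$, and $\log(4M^2/\alpha)\le4\log(M/\alpha)$. Substituting these bounds in (12) proves (4). ∎

**Proof of Corollary 4.3.** In a bounded trial, take $\tilde e=1/2$ and $\tilde\mu_0=\tilde\mu_1=0$. Then $\beta=0$, and $B=2$ is a valid bound. For $p\ne2$, Theorem 4.2 with $K=\rho_{p,M}^p$ and $\alpha=1/(n+1)$ shows that $\rho_{p,M}$ is attainable. Theorem 3.2 shows that no smaller factor is.

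For $p=2$, select the minimizer of $\sum_i(\hat\tau_j(X_i)-\Gamma_i)^2$. The differences of these sums, divided by $n$, are averages of bounded variables with means $r_j^2-r_k^2$. Hoeffding's inequality shows that the factor one is attainable. A list of identical candidates with positive error rules out any smaller factor. ∎
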